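# ASSOCIATIVITY OF THE VARIATIONAL SUM OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how far the qualification-free calculus of convex subdifferentials extends to maximal monotone operators. In a reflexive Banach space, the operators satisfying an explicit sequential condition at a given point are closed under the variational sum, and this sum is maximal and associative on them. The condition is also necessary. It describes the largest class with these properties that contains the subdifferentials of convex functions finite at the point and is stable under adding dummy variables. For linear operators on a Hilbert space, the condition at the origin is sectoriality of $A+I$. Changing the notion of sum does not remove the obstruction: an associative, always maximal extension of the pointwise sum exists on a Banach space if and only if its dimension is at most two.

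## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$ and duality mapping $J$. Except in Section 5, all spaces are reflexive. Their norms are arbitrary. Operators are identified with their graphs, and convex functions are proper and lower semicontinuous. We write $\Psi_K$ for the indicator function of a closed convex set $K$, and $N_K=\partial\Psi_K$. The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence.

We use the following classical facts about a maximal monotone operator $A$ (see [11, 13]). The operator $A+J$ is onto, and so is $A$ if it is coercive. The set $\overline{\operatorname{dom}A}$ is convex, and $A$ is locally bounded on $\operatorname{int}\operatorname{dom}A$. If $B$ is maximal monotone and its domain meets $\operatorname{int}\operatorname{dom}A$, then $A+B$ is maximal. If $A$ is everywhere defined, then $L^*AL$ is maximal for every continuous linear $L$.

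The Yosida regularization $A_\lambda=(A^{-1}+\lambda J^{-1})^{-1}$, $\lambda>0$, is maximal monotone and everywhere defined. One has $a\in A_\lambda w$ if and only if there is a *resolvent point* $r$ with
$$a\in Ar,\qquad \|w-r\|=\lambda\|a\|,\qquad \langle a,w-r\rangle=\lambda\|a\|^2. \tag{1}$$
If $f_\lambda$ is the Moreau envelope of $f$, then $(\partial f)_\lambda=\partial f_\lambda$.

The *variational sum* $A+_vB$ is the lower limit of $A_\lambda+B_\mu$. It consists of the pairs that, for all sequences $\lambda_n,\mu_n\to0^+$, are norm limits of elements of $A_{\lambda_n}+B_{\mu_n}$. It is monotone. The upper limit is defined with "for some" in place of "for all".

Our starting point is the following result of Jourani [7]. Its first part extends a Hilbert space theorem of Attouch, Baillon and Théra [1].

**Theorem 1.1** *Let $f,g$ be convex functions with $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$. Then $\partial f+_v\partial g=\partial(f+g)$. For $x\in\operatorname{dom}f\cap\operatorname{dom}g$, one has $x^*\in\partial(f+g)(x)$ if and only if there are $(u_n,u_n^*)\in\partial f$ and $(v_n,v_n^*)\in\partial g$ with*
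$$u_n\to x,\quad v_n\to x,\quad u_n^*+v_n^*\to x^*,\quad \liminf\,\langle v_n^*,u_n-v_n\rangle\ge0. \tag{2}$$

So subdifferentials of functions finite at a common point can be added repeatedly, in any order, and the result is always the same maximal monotone operator. We ask which other operators admit such a calculus. The answer comes from the one-sided inequality in (2).

**Definition.** Let $A$ be maximal monotone and $y\in X$. A sequence $(u_n,u_n^*)\in A$ is *admissible for $y$, with limit $x$,* if
$$u_n\rightharpoonup x,\qquad \liminf\,\langle u_n^*,x-u_n\rangle\ge0,\qquad \inf_n\,\langle u_n^*,y-u_n\rangle>-\infty .$$
We call $A$ *asymptotically monotone at $y$* if $y\in\overline{\operatorname{dom}A}$ and any two such sequences $(u_n,u_n^*)$ and $(v_n,v_n^*)$, with limits $x$ and $x'$, satisfy
$$\limsup\,\big(\langle u_n^*,x'-u_n\rangle+\langle v_n^*,x-v_n\rangle\big)\le0. \tag{3}$$

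The dual sequences may be unbounded. For constant sequences, (3) is ordinary monotonicity.

Section 2 shows that this condition gives maximality, associativity, a chain rule and formula (2). Section 3 proves the converse, after the addition of three dummy variables. Section 4 verifies the condition for saddle operators and for coercive variational operators, and identifies it in the linear case. Section 5 shows that, from dimension three on, no maximal extension of the pointwise sum is associative on all maximal monotone operators.

The variational sum of general operators was carried to reflexive spaces by Revalski and Théra [10], and the variational composition is due to Pennanen, Revalski and Théra [9]. García [5] proved that the variational sum contains the pointwise sum. García and Lassonde [6] proved that it is representable, and we borrow their way of testing membership in a lower limit through a resolvent equation. Our definition is related to Brezis's pseudomonotonicity [3]; see also Browder and Hess [4]. To our knowledge, the associative law has not been characterized before.

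## 2. Sums and compositions without qualification conditions

For $1\le i\le m$, let $L_i:X\to X_i$ be continuous and linear, and let $A_i$ be maximal monotone on $X_i$. Denote by $[\sum L_i^*A_iL_i]_v$ the lower limit of $\sum L_i^*(A_i)_{\lambda_i}L_i$ as all $\lambda_i\to0^+$. To a system of sequences $(u_{i,n},u_{i,n}^*)\in A_i$ we attach the affine functions
$$\Phi_n(z)=\sum_{i=1}^m\langle u_{i,n}^*,L_iz-u_{i,n}\rangle,\qquad z\in X .$$

**Theorem 2.2** *Let $y\in X$, suppose that each $A_i$ is asymptotically monotone at $L_iy$, and put $S=[\sum L_i^*A_iL_i]_v$. Then:*

1. *$S$ is maximal monotone and equals the corresponding upper limit.*
2. *$x^*\in Sx$ if and only if there are $(u_{i,n},u_{i,n}^*)\in A_i$ with*
$$u_{i,n}\to L_ix,\qquad \sum_iL_i^*u_{i,n}^*\to x^*,\qquad\liminf\Phi_n(x)\ge0. \tag{4}$$
*In that case $\Phi_n(x)\to0$.*
3. *$S$ is asymptotically monotone at $y$.*
4. *If $A_1=[\sum_kM_k^*B_kM_k]_v$, with each $B_k$ asymptotically monotone at $M_kL_1y$, then*
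$$S=\Big[\sum_k(M_kL_1)^*B_k(M_kL_1)+\sum_{i\ge2}L_i^*A_iL_i\Big]_v .$$

We need three lemmas. The first holds for all maximal monotone operators.

**Lemma 2.1** *Let $A$ and $B$ be maximal monotone on $X$.*

(i) *If $a\in A_\lambda w$ and $(q,q^*)\in A$, then*
$$\langle a-q^*,q-w\rangle\le\lambda\|a\|(\|q^*\|-\|a\|)\le\lambda\|q^*\|^2/4 .$$

(ii) *If $\lambda_n\to0^+$, $w_n\to w$ and $a_n\in A_{\lambda_n}w_n$, then $\limsup\lambda_n\|a_n\|\le\operatorname{dist}(w,\operatorname{dom}A)$.*

(iii) *$A+B\subset A+_vB$, and $\operatorname{dom}(A+_vB)\subset\overline{\operatorname{dom}A}\cap\overline{\operatorname{dom}B}$.*

(iv) *If $\langle u^*,y-u\rangle\le c(1+\|u\|^2)$ for all $(u,u^*)\in A$, then $y\in\overline{\operatorname{dom}A}$.*

**Proof.** (i) Combine (1) with $\langle a-q^*,q-r\rangle\le0$.

(ii) Fix $(q,q^*)\in A$. By (i), the numbers $d_n=\lambda_n\|a_n\|$ satisfy
$$d_n^2\le\lambda_nd_n\|q^*\|+(d_n+\lambda_n\|q^*\|)\|q-w_n\| .$$
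Hence $\limsup d_n\le\|q-w\|$.

(iii) Let $a\in Ax$ and $b\in Bx$. Solve $a+b=a_n+b_n+j_n$ with $a_n\in A_{\lambda_n}x_n$, $b_n\in B_{\mu_n}x_n$ and $j_n\in J(x_n-x)$. By (i),
$$\|j_n\|^2=\|x_n-x\|^2\le(\lambda_n\|a\|^2+\mu_n\|b\|^2)/4,$$
which gives the first inclusion.

For the second, approximate $(x,x^*)\in A+_vB$ by pairs $(x_n,a_n+b_n)$, choosing $\lambda_n=\mu_n^2$. By (ii), $\mu_n\|b_n\|$ is bounded, so $\lambda_n\|a_n\|\to0$. The resolvent points for $A$ therefore tend to $x$. The same argument applies to $B$.

(iv) A resolvent point $r$ of $y$ satisfies $\|y-r\|^2\le c\lambda(1+\|r\|^2)$. Let $\lambda\to0^+$. ∎

**Lemma 2.2** *If $A$ is asymptotically monotone at $y$, there is $c$ such that $\langle u^*,y-u\rangle\le c(1+\|u\|)$ for all $(u,u^*)\in A$.*

**Proof.** There is $\rho>0$ such that $\langle u^*,y-u\rangle\le1$ whenever $(u,u^*)\in A$ and $\|u-y\|<2\rho$. Otherwise some admissible sequence with limit $y$ would violate (3) when paired with itself.

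Now let $(u,u^*)\in A$ with $\|u-y\|\ge2\rho$. Put $s=\rho/\|u-y\|$ and $p=(1-s)y+su\in\overline{\operatorname{dom}A}$. Take $a_\lambda\in A_\lambda p$, with resolvent point $r_\lambda$. By Lemma 2.1(ii), $r_\lambda\to p$. So for small $\lambda$,
$$0\le\langle a_\lambda,p-r_\lambda\rangle=(1-s)\langle a_\lambda,y-r_\lambda\rangle+s\langle a_\lambda,u-r_\lambda\rangle\le(1-s)+s\langle u^*,u-r_\lambda\rangle .$$
In the limit, $\langle u^*,y-u\rangle\le1/s=\|u-y\|/\rho$. ∎

**Lemma 2.3** *Under the assumptions of Theorem 2.2, suppose that*
$$u_{i,n}\rightharpoonup L_ix,\qquad\liminf\Phi_n(x)\ge0,\qquad\inf_n\Phi_n(y)>-\infty. \tag{5}$$
*Then each sequence $(u_{i,n},u^*_{i,n})$ is admissible for $L_iy$, and $\Phi_n(x)\to0$. If a second system, with functions $\Phi_n'$, satisfies (5) at $x'$, then $\limsup(\Phi_n(x')+\Phi_n'(x))\le0$.*

**Proof.** By Lemma 2.2, each term of $\Phi_n(y)$ is bounded above. Since their sum is bounded below, so is each term.

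If a term of $\Phi_n(x)$ had a positive upper limit, a subsequence would be admissible and would violate (3) when paired with itself. So every term has upper limit at most $0$, and (5) forces every term to tend to $0$. The last assertion is the sum over $i$ of the inequalities (3). ∎

**Proof of Theorem 2.2.** Let $P$ be the set of pairs $(x,x^*)$ satisfying (4). Let $W$ be the set of pairs for which some system satisfies
$$u_{i,n}\rightharpoonup L_ix,\qquad\liminf\Phi_n(z)\ge\langle x^*,z-x\rangle\quad\text{for all }z\in X .$$
Clearly $P\subset W$, and $W$ is monotone by Lemma 2.3.

*Assertions 1 and 2.* Let $(x,x^*)$ be monotonically related to every element of $W$. We show that it belongs to $S\cap P$. Given $\lambda_{i,n}\to0^+$, solve
$$x^*=\sum_iL_i^*u_{i,n}^*+j_n,\qquad u_{i,n}^*\in(A_i)_{\lambda_{i,n}}L_ix_n,\qquad j_n\in J(x_n-x).$$
Let $u_{i,n}$ be the resolvent points, and put $\gamma_n=\sum_i\lambda_{i,n}\|u_{i,n}^*\|^2$. By (1), $\|u_{i,n}-L_ix_n\|^2\le\lambda_{i,n}\gamma_n$ and
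$$\Phi_n(z)=\langle x^*,z-x_n\rangle-\langle j_n,z-x\rangle+\|x_n-x\|^2+\gamma_n. \tag{6}$$
Taking $z=y$ and using Lemma 2.2, we obtain
$$\|x_n-x\|^2+\gamma_n\le c\,(1+\|x_n-x\|+\sqrt{\gamma_n}).$$

Thus every subsequence has a further subsequence along which $x_n\rightharpoonup\bar x$, $j_n\rightharpoonup j$, $\|x_n-x\|^2\to\sigma$ and $\gamma_n\to\gamma$. Along it, $u_{i,n}\rightharpoonup L_i\bar x$, and (6) gives
$$\Phi_n(z)\to\langle x^*-j,z-\bar x\rangle+\delta,\qquad\delta=\sigma+\gamma-\langle j,\bar x-x\rangle .$$
Both $\|j\|$ and $\|\bar x-x\|$ are at most $\sqrt\sigma$, so $\delta\ge0$. Hence $(\bar x,x^*-j)\in W$, and Lemma 2.3 gives $\delta=0$. The choice of $(x,x^*)$ gives $\langle j,\bar x-x\rangle\le0$. Therefore $\sigma=\gamma=0$.

It follows that $x_n\to x$, $j_n\to0$ and $\gamma_n\to0$ along the whole sequence, so $(x,x^*)\in S\cap P$. Consequently $W=P$ is maximal monotone and is contained in $S$. Every element of the upper limit is monotonically related to the lower limit $S$, and so belongs to $W$. All these sets are therefore equal. The convergence $\Phi_n(x)\to0$ in assertion 2 follows from Lemma 2.3.

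*Assertion 3.* By (4) and Lemma 2.2, $\langle x^*,y-x\rangle\le c(1+\|x\|)$ on $S$. So $y\in\overline{\operatorname{dom}S}$ by Lemma 2.1(iv).

Let $(w_n,w_n^*)\in S$ with $w_n\rightharpoonup x$. For each $n$, use assertion 2 to choose $(u_{i,n},u_{i,n}^*)\in A_i$ such that $\|u_{i,n}-L_iw_n\|$, $\|\sum L_i^*u_{i,n}^*-w_n^*\|$ and $|\Phi_n(w_n)|$ are at most $1/n$. Then
$$u_{i,n}\rightharpoonup L_ix,\qquad\Phi_n(z)-\langle w_n^*,z-w_n\rangle\to0\quad\text{for all }z. \tag{7}$$
If $(w_n,w_n^*)$ is admissible for $y$, this system satisfies (5). Lemma 2.3 now gives (3) for $S$.

*Assertion 4.* Take $(x,x^*)\in S$ and a system satisfying (4). Apply the construction (7) to its sequence in $A_1$, replacing it by sequences in the $B_k$. This shows that $(x,x^*)$ belongs to the set $W$ of the expanded expression. That set is monotone and $S$ is maximal, so they coincide. ∎

**Corollary 2.1** *The operators on $X$ that are asymptotically monotone at $y$ form a commutative monoid under $+_v$. On this monoid the sum is given by (2), with $A,B$ in place of $\partial f,\partial g$. In particular, it is unchanged when $X$ is given an equivalent norm.*

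**Proof.** The zero operator is the identity. By assertion 4, both bracketings of a triple equal $[A+B+C]_v$. For two operators, (4) is equivalent to (2), because
$$\Phi_n(x)=\langle u_n^*+v_n^*,x-u_n\rangle+\langle v_n^*,u_n-v_n\rangle .\qquad∎$$

## 3. The largest associative class

Put $\hat X=X\times\mathbf R^3$, with points $(z,s_1,s_2,\tau)$ and squared norm $\|z\|^2+s_1^2+s_2^2+\tau^2$. We regard $s_1,s_2,\tau$ as linear functionals on $\hat X$. For an operator $A$ on $X$ and $y\in X$, set
$$\hat A(z,s_1,s_2,\tau)=Az\times\{0\},\qquad\hat y=(y,0,0,0).$$

**Theorem 3.3** *Let $A$ be maximal monotone on $X$, and let $y\in X$. The following are equivalent:*

1. *$A$ is asymptotically monotone at $y$.*
2. *For all convex functions $f,g$ on $\hat X$ that are finite at $\hat y$, the operator $\hat A+_v\partial f$ is maximal monotone and*
$$(\hat A+_v\partial f)+_v\partial g=\hat A+_v\partial(f+g).$$

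The main step is the next lemma. It builds a convex function from a given sequence in the graph, so that the left-hand bracketing detects that sequence. The right-hand bracketing does not depend on the sequence. Write $H=\{\tau=0\}$ and $e=(0,0,0,1)$.

**Lemma 3.1** *Assume assertion 2. Let $K\subset H$ be a compact convex set containing $\hat y$ and a point $\hat x$. Let $(v_n,v_n^*)\in\hat A$, with $v_n\in H$ and $v_n\rightharpoonup\hat x$. If $\xi\in\hat X^*$ satisfies $\langle\xi,e\rangle=0$ and*
$$\limsup_n\ \max_{w\in K}\big(\langle\xi,w-\hat x\rangle-\langle v_n^*,w-v_n\rangle\big)\le0,$$
*then $(\hat x,\xi)\in\hat A+_vN_K$.*

**Proof.** *Construction of $f$.* Choose positive $\varepsilon_n\to0$ such that the affine functions
$$h_n(w)=\langle\xi,w-\hat x\rangle-\langle v_n^*,w-v_n\rangle-\varepsilon_n$$
are negative on $K$. They do not depend on $\tau$. For fixed $m$ we have $h_m(v_n)\to h_m(\hat x)<0$. After passing to a subsequence, we may thus assume that $h_m(v_n)\le0$ for $m<n$.

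Choose inductively $\rho_m\ge m$, and put $t_m=\rho_m^{-3}$, in such a way that
$$\rho_mt_n\ge h_m(v_n)\qquad\text{for }n<m .$$
Put $q_n=v_n+t_ne$. Then $(q_n,v_n^*)\in\hat A$ and $q_n\rightharpoonup\hat x$. Let $Q$ be the closed convex hull of $K$ and the points $q_n$, and define
$$f=\Psi_Q+\max\Big\{0,\ \sup_m\,(h_m-\rho_m\tau)\Big\},\qquad g=\Psi_H .$$
The function $f$ vanishes on $K$. At $q_n$, only the term $m=n$ can be positive, so
$$0\le f(q_n)\le|\langle\xi,v_n-\hat x\rangle|\to0 .$$

We claim that $Q\cap H=K$. Given $w\in H\setminus K$, choose $w^*$ and $c$ with $\max_Kw^*<c<\langle w^*,w\rangle$. All but finitely many $q_n$ satisfy $\langle w^*,q_n\rangle\le c$, and every $\tau(q_n)$ is positive. Hence $w^*-R\tau\le c$ on $Q$ for large $R$, and $w\notin Q$.

Thus $f+g=\Psi_K$. Put $C=\hat A+_v\partial f$. By assumption, $C$ is maximal monotone, and so is
$$C+_v\partial g=\hat A+_vN_K. \tag{8}$$
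It remains to show that $(\hat x,\xi)$ is monotonically related to the operator (8).

*An inequality on $C$.* If $(r,r^*)\in C$, $(q,q^*)\in\hat A$ and $f(q)<\infty$, then
$$\langle r^*,q-r\rangle\le\langle q^*,q-r\rangle+f(q)-f(r). \tag{9}$$
Indeed, take $\lambda_k\to0^+$, $w_k\to r$, $a_k\in\hat A_{\lambda_k}w_k$ and $b_k\in\partial f_{\lambda_k}(w_k)$ with $a_k+b_k\to r^*$. By Lemma 2.1(i),
$$\langle a_k+b_k,q-w_k\rangle\le\langle q^*,q-w_k\rangle+\lambda_k\|q^*\|^2/4+f(q)-f_{\lambda_k}(w_k).$$
Since $\liminf f_{\lambda_k}(w_k)\ge f(r)$, this proves (9).

Apply (9) to $(q_n,v_n^*)$ and use $f\ge h_n-\rho_n\tau$. The terms containing $v_n^*$ cancel, leaving
$$\langle r^*,q_n-r\rangle\le f(q_n)+\varepsilon_n-\langle\xi,r-\hat x\rangle+\rho_n\tau(r)\qquad\text{for }(r,r^*)\in C. \tag{10}$$

*Passage to the limit.* Let $(p,p^*)\in C+_v\partial g$, and take both regularization parameters equal to $t_n$. Since $g_t=\tau^2/(2t)$, there are $w_n\to p$ and $c_n\in C_{t_n}w_n$ with
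$$p_n^*:=c_n+\frac{\tau(w_n)}{t_n}\,\tau\to p^* .$$
Let $r_n$ be the corresponding resolvent points. By (1) and (10),
$$\begin{aligned}
\langle p_n^*,q_n-w_n\rangle
&=\langle c_n,q_n-r_n\rangle-t_n\|c_n\|^2+\tau(w_n)-\tau(w_n)^2/t_n\\
&\le f(q_n)+\varepsilon_n-\langle\xi,w_n-\hat x\rangle+t_n\|c_n\|\big(\|\xi\|+\rho_n-\|c_n\|\big)\\
&\qquad+(1+\rho_n)\tau(w_n)-\tau(w_n)^2/t_n\\
&\le f(q_n)+\varepsilon_n-\langle\xi,w_n-\hat x\rangle+\frac{t_n}4\big((\|\xi\|+\rho_n)^2+(1+\rho_n)^2\big).
\end{aligned}$$
The last term tends to $0$ because $t_n=\rho_n^{-3}$. Hence $\langle p^*-\xi,p-\hat x\rangle\ge0$, as required. ∎

**Proof of Theorem 3.3.** $1\Rightarrow2$. The operator $\hat A$ is asymptotically monotone at $\hat y$, since its admissible sequences project to admissible sequences of $A$. So are $\partial f$ and $\partial g$, by Corollary 4.1(a) below, whose proof does not use this section. Apply Corollary 2.1 and Theorem 1.1.

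$2\Rightarrow1$. The operator $\hat A+_vN_{\{\hat y\}}$ is maximal, hence nonempty. So $y\in\overline{\operatorname{dom}A}$ by Lemma 2.1(iii).

Take two admissible sequences $(u_n,u_n^*)$ and $(u_n',u_n'^*)$, with limits $x$ and $x'$. Write
$$\varphi_n(z)=\langle u_n^*,z-u_n\rangle,\qquad\varphi_n'(z)=\langle u_n'^*,z-u_n'\rangle,$$
and choose $M$ with $\varphi_n(y),\varphi_n'(y)\ge-M$ for all $n$. Let $K$ be the triangle with vertices
$$\hat y,\qquad\hat x=(x,1,0,0),\qquad\hat x'=(x',0,1,0),$$
and put $T=\hat A+_vN_K$. For real $\alpha,\beta$, set
$$\xi_\alpha=Ms_1+(M+\alpha)s_2,\qquad\eta_\beta=(M+\beta)s_1+Ms_2 .$$

The function $\langle\xi_\alpha,\cdot-\hat x\rangle$ takes the values $-M,0,\alpha$ at $\hat y,\hat x,\hat x'$. Suppose $\alpha<\limsup\varphi_n(x')$. Then Lemma 3.1 applies to a subsequence of $v_n=(u_n,1,0,0)$, $v_n^*=(u_n^*,0,0,0)$, since its hypothesis need only be checked at the vertices. It gives $(\hat x,\xi_\alpha)\in T$. In the same way, $(\hat x',\eta_\beta)\in T$ whenever $\beta<\limsup\varphi_n'(x)$. For such $\alpha$ and $\beta$, monotonicity of $T$ yields
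$$0\le\langle\xi_\alpha-\eta_\beta,\hat x-\hat x'\rangle=-\alpha-\beta .$$
This proves (3), provided that neither upper limit is $+\infty$.

Suppose that $\limsup\varphi_n(x')=+\infty$; the other case is symmetric. Then $(\hat x,\xi_\alpha)\in T$ for every $\alpha$. Letting $\alpha\to+\infty$ in the monotonicity inequality shows that $\operatorname{dom}T\subset\{s_2\le0\}$.

On the other hand, Lemma 3.1 applies to the second sequence on the segment $K'=[\hat y,\hat x']=K\cap\{s_1=0\}$. Together with assertion 2, it gives
$$(\hat x',\eta_0)\in\hat A+_vN_{K'}=T+_vN_{\{s_1=0\}} .$$
By Lemma 2.1(iii), $\hat x'\in\overline{\operatorname{dom}T}$. This is impossible, since $s_2(\hat x')=1$. ∎

**Corollary 3.1** *Fix $y\in X$. Consider families $(\mathcal G_k)_{k\ge0}$, where $\mathcal G_k$ is a set of maximal monotone operators on $X\times\mathbf R^k$, normed as above, such that:*

- *$\mathcal G_k$ contains $\partial f$ for every convex $f$ finite at $(y,0)$;*
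- *$\mathcal G_k$ is closed under $+_v$, and $+_v$ is associative on it;*
- *$A\in\mathcal G_k$ implies $A\times0\in\mathcal G_{k+1}$.*

*There is a largest such family. It consists of the operators that are asymptotically monotone at $(y,0)$.*

**Proof.** These operators form such a family, by Corollary 2.1 and the proof of $1\Rightarrow2$ above. By Theorem 1.1, each member of any such family satisfies assertion 2 of Theorem 3.3. ∎

## 4. Forms, saddle functions and linear operators

The condition is conveniently checked by means of monotone bifunctions, as used by Blum and Oettli [2]. Let $A$ be maximal monotone and $y\in\overline{\operatorname{dom}A}$. Let $D\subset X$, and let $F:D\times D\to\mathbf R$ satisfy $F(x,z)+F(z,x)\le0$. We call $F$ a *form of $A$ at $y$* if every sequence admissible for $y$ has its limit $x$ in $D$ and satisfies
$$\limsup\,\langle u_n^*,z-u_n\rangle\le F(x,z)\qquad\text{for all }z\in D .$$

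**Theorem 4.4** *An operator that has a form at $y$ is asymptotically monotone at $y$. If $A$ and $B$ have forms $F$ and $G$ at $y$, on sets $D$ and $E$, then $x^*\in(A+_vB)x$ if and only if $x\in D\cap E$ and*
$$\langle x^*,z-x\rangle\le F(x,z)+G(x,z)\qquad\text{for all }z\in D\cap E .$$

**Proof.** The first statement is immediate. The displayed condition defines a monotone operator. It contains $A+_vB$ by (4) and Lemma 2.3, and $A+_vB$ is maximal. ∎

**Corollary 4.1** *In each case below, $A$ is maximal monotone and $F$ is a form of $A$ at $y$.*

(a) *$A=\partial f$, $y\in D=\operatorname{dom}f$, and $F(x,z)=f(z)-f(x)$.*

(b) *$X=X_1\times X_2$, $y\in D=P\times Q$ with $P,Q$ closed and convex, and $k:D\to\mathbf R$ is convex and lower semicontinuous in its first variable, concave and upper semicontinuous in its second. Here $F((p,q),(p',q'))=k(p',q)-k(p,q')$, and $A$ is the saddle operator $Ax=\partial(F(x,\cdot)+\Psi_D)(x)$, $x\in D$.*

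(c) *$y\in D=V$, a reflexive space continuously embedded in $X$, and $\mathcal A:V\to V^*$ is monotone and hemicontinuous, with*
$$\frac{\langle\mathcal Au,u-z\rangle+\|u\|_X^2}{\|u\|_V}\to+\infty\quad\text{as }\|u\|_V\to\infty,\quad\text{for each }z\in V .$$
*Here $A=\{(u,u^*)\in V\times X^*:u^*|_V=\mathcal Au\}$ and $F(x,z)=\langle\mathcal Ax,z-x\rangle$.*

(d) *$A$ is any maximal monotone operator, $y\in\operatorname{int}\operatorname{dom}A$, $D=\operatorname{dom}A$, and $F(x,z)=\sup_{x^*\in Ax}\langle x^*,z-x\rangle$.*

**Proof.** Take an admissible sequence with limit $x$, and write $\varphi_n(z)=\langle u_n^*,z-u_n\rangle$.

(a), (b). Maximality is due to Rockafellar; see [13] and [12]. The function $F$ is skew-symmetric, and $F(z,\cdot)$, extended by $+\infty$ outside $D$, is convex and lower semicontinuous. On $A$ we have $\langle u^*,z-u\rangle\le-F(z,u)$. Since $F(y,\cdot)$ has a continuous affine minorant, Lemma 2.1(iv) gives $y\in\overline{\operatorname{dom}A}$. Moreover, $\limsup\varphi_n(z)\le-F(z,x)$. The choice $z=y$ shows that $x\in D$, and then $-F(z,x)=F(x,z)$.

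(c) Let $(w,w^*)$ be monotonically related to $A$. The operator $u\mapsto\mathcal Au+J(u-w)|_V$ is maximal monotone and coercive on $V$. So there are $u$ and $j\in J(u-w)$ with $(u,w^*-j)\in A$. The monotone relation forces $u=w$ and $j=0$. Thus $A$ is maximal.

By coercivity and monotonicity, $\langle\mathcal Au,u-y\rangle+\|u\|_X^2$ is bounded below, so Lemma 2.1(iv) applies. Coercivity also bounds $(u_n)$ in $V$. Hence $x\in V$ and $u_n\rightharpoonup x$ in $V$. For $z_t=x+t(z-x)$ with $0<t<1$,
$$(1-t)\varphi_n(x)+t\varphi_n(z)\le\langle\mathcal Az_t,z_t-u_n\rangle\to t\langle\mathcal Az_t,z-x\rangle .$$
So $\limsup\varphi_n(z)\le\langle\mathcal Az_t,z-x\rangle$. Let $t\to0^+$.

(d) Suppose that $A$ is defined and bounded by $c$ on the closed ball of radius $\rho$ about $y$. By monotonicity,
$$\rho\|u_n^*\|\le-\varphi_n(y)+c(\rho+\|y-u_n\|),$$
so $(u_n^*)$ is bounded. Consider any subsequence along which $u_n^*\rightharpoonup x^*$ and $\varphi_n(x)\to\delta\ge0$. Then $\delta+\langle x^*,z-x\rangle\le\langle z^*,z-x\rangle$ for all $(z,z^*)\in A$. Maximality gives $(x,x^*)\in A$, and then $\delta=0$. Hence $\varphi_n(z)\to\langle x^*,z-x\rangle\le F(x,z)$ along this subsequence. ∎

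In particular, the variational sum of two saddle operators as in (b) is the operator of the sum of the two functions, as soon as the two sets $D$ meet. For two operators as in (c), it is given by the sum of the forms on the intersection of the two spaces, which need not be dense in $X$. The four kinds may also be mixed, when they have a point $y$ in common.

For linear operators we recover exactly the sectorial forms of Kato [8].

**Corollary 4.2** *Let $A$ be a single-valued linear maximal monotone operator on a Hilbert space $X$, and put $|u|^2=\|u\|^2+\langle Au,u\rangle$. Then $A$ is asymptotically monotone at $0$ if and only if there is $c$ with*
$$|\langle Au,v\rangle|\le c\,|u|\,|v|\qquad\text{for all }u,v\in\operatorname{dom}A. \tag{11}$$

**Proof.** Let $V$ be the completion of $\operatorname{dom}A$ for $|\cdot|$, and let $i:V\to X$ be the canonical map.

Under (11), the form of $A$ is sectorial, hence closable [8, Chapter VI]. So $i$ is injective, and the form extends to an operator $\mathcal A$ as in Corollary 4.1(c). By maximality, $A$ is the operator defined there.

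Conversely, suppose that $A$ is asymptotically monotone at $0$. The set
$$\Gamma=\bigcap_{n\ge1}\ \bigcup_{u\in\operatorname{dom}A}\{v\in V:\ |v-u|\,(1+\|Au\|)<1/n\}$$
is a dense $G_\delta$ in $V$. For $v\in\Gamma$, the corresponding points $(u_n,Au_n)$ form a sequence admissible for $0$, with limit $iv$.

Suppose that $\sup_{|u|\le1}|\langle Au,iv\rangle|=\infty$. Then there are $w_n\in\operatorname{dom}A$ with $|w_n|\to0$ and $\langle Aw_n,iv\rangle\to+\infty$. The sequence $(w_n,Aw_n)$ is admissible with limit $0$, and
$$\langle Au_n,-u_n\rangle+\langle Aw_n,iv-w_n\rangle\to+\infty,$$
contrary to (3). The functionals $\langle Au,i\,\cdot\rangle$, $|u|\le1$, are therefore pointwise bounded on $\Gamma$. The Banach–Steinhaus theorem gives (11). ∎

## 5. Other notions of sum

In this section $X$ is any real Banach space. A *sum* is a rule assigning an operator $A\boxplus B$ to each pair of maximal monotone operators whose domains meet. It is *maximal* if $A\boxplus B$ is always a maximal monotone extension of $A+B$. We require associativity only for triples whose domains have a common point.

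**Theorem 5.5**

1. *An associative maximal sum exists on $X$ if and only if $\dim X\le2$.*
2. *Let $\dim X\ge3$. Suppose that a sum agrees with $A+B$ whenever $A+B$ is maximal, and satisfies $\partial f\boxplus\partial g=\partial(f+g)$. Then it fails to be associative on a triple for which all four sums involved are maximal. If $X$ is reflexive, this applies to the variational sum.*

**Proof.** *A gluing construction.* Let $\dim X\ge3$, and write $X=Y\times\mathbf R^2$, with points $(z,t_1,t_2)$. Put $N_1=N_{\{t_2=0\}}$ and $N_2=N_{\{t_1=0\}}$. Let $S,T$ be monotone operators on $Y\times\mathbf R$ with $0\in S0\cap T0$. For an element $((z,t),(z^*,t^*))$ of either operator, put
$$m=1+\|z\|+|t|+\|z^*\|+|t^*| .$$
Consider the following pairs:

- $((z,t,0),(z^*,t^*,-m^4/t))$, for the elements of $S$ with $t>0$;
- $((z,0,t),(z^*,-m^4/t,t^*))$, for the elements of $T$ with $t>0$;
- $(0,(z^*,t^*,t^*))$, for $(z^*,t^*)\in S0\cap T0$.

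They form a monotone set. The only case not covered by the monotonicity of $S$ or $T$ is that of a pair of the first kind and a pair of the second. Marking the second with primes, their monotonicity product is
$$\langle z^*-z'^*,z-z'\rangle+t^*t+t'^*t'+m^4\frac{t'}t+m'^4\frac t{t'}\ \ge\ -\frac{(m+m')^2}4+2m^2m'^2\ \ge\ 0 .$$
Let $B$ be a maximal monotone extension of this set. The domains of $N_1$, $B$ and $N_2$ all contain $0$.

*Necessity in assertion 1.* Take distinct maximal monotone operators $S_0,T_0$ on $Y$ containing $(0,0)$, and use $S=S_0\times0$, $T=T_0\times0$. For a maximal sum, $N_1\boxplus B$ is norm closed. Letting $t\to0^+$, we see that it contains $((z,0,0),(z^*,0,c))$ for all $(z,z^*)\in S_0$ and $c\in\mathbf R$. Adding $N_2$ produces all of $S_0\times N_{\{(0,0)\}}$, which is maximal. The other bracketing is symmetric. Hence
$$(N_1\boxplus B)\boxplus N_2=S_0\times N_{\{(0,0)\}},\qquad N_1\boxplus(B\boxplus N_2)=T_0\times N_{\{(0,0)\}},$$
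and these operators differ.

*Assertion 2.* It suffices to work in $\mathbf R^3$ and then take products with the zero operator on a complement. Take $Y=\mathbf R$, $S=\partial f_1$ and $T=\partial f_2$, where
$$f_1(z,t)=(\sqrt z-\sqrt t)^2,\qquad f_2(z,t)=f_1(z,t)+z^2$$
on $[0,\infty)^2$, and both functions are $+\infty$ elsewhere. Both subdifferentials have domain $(0,\infty)^2\cup\{0\}$, and they agree at $0$.

Thus $N_1+B$ contains, and therefore equals, the subdifferential of $f_1(z,t_1)+\Psi_{\{t_2=0\}}$. Likewise, $B+N_2$ is the subdifferential of $f_2(z,t_2)+\Psi_{\{t_1=0\}}$. With $R=[0,\infty)\times\{(0,0)\}$, the two bracketings are
$$\partial(z+\Psi_R)\qquad\text{and}\qquad\partial(z+z^2+\Psi_R),$$
which differ. The variational sum has the two assumed properties by Lemma 2.1(iii) and Theorem 1.1.

*Sufficiency in assertion 1.* In dimension at most one, the pointwise sum is maximal whenever the domains meet. Let $X=\mathbf R^2$, fix a free ultrafilter $\mathcal U$ on $\mathbf N$, and orient each line by a unit vector $d$. Put $C_A=\overline{\operatorname{dom}A}$. Its relative interior lies in $\operatorname{dom}A$.

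For a line $L$ meeting $\operatorname{dom}A$, define a nondecreasing *profile* $a_L:L\to[-\infty,+\infty]$, up to a countable set, as follows. It is $-\infty$ before the interval $C_A\cap L$ and $+\infty$ after it. If this interval is not a point, let $I$ be its relative interior.

- If $I$ lies in the relative interior of $C_A$, put $a_L(x)=\langle x^*,d\rangle$ for $x\in I$, with $x^*\in Ax$.
- Otherwise $C_A$ has nonempty interior and lies on one side of $L$. With $\nu$ the unit normal pointing to that side, put $a_L(x)=\lim_{\mathcal U}\langle x_n^*,d\rangle$ for $x\in I$, where $x_n^*\in A(x+\nu/n)$ for large $n$.

A monotone relation on a line is single-valued outside a countable set, so the selections do not matter. If $I\subset\operatorname{int}C_A$, the second formula agrees with the first for either normal, by local boundedness and closedness of $A$.

If $(x_0,x_0^*)\in A$ and $x_0\in L$, then
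$$a_L\le\langle x_0^*,d\rangle\ \text{ before }x_0,\qquad a_L\ge\langle x_0^*,d\rangle\ \text{ after }x_0. \tag{12}$$
In the second case, this follows from $\langle x_n^*-x_0^*,x-x_0+\nu/n\rangle\ge0$, because $\langle x_n^*,\nu\rangle$ is bounded above by monotonicity. So if $L$ meets $\operatorname{dom}A\cap\operatorname{dom}B$, the sum $a_L+b_L$ is well defined.

If $C_A\cap C_B$ has nonempty interior, put $A\boxplus B=A+B$, which is maximal. Otherwise choose a line $L\supset C_A\cap C_B$. Let $A\boxplus B$ be the unique maximal monotone operator with domain in $L$ and profile $a_L+b_L$. It is obtained by filling the jumps of the profile and allowing all normal components. By (12), it contains $A+B$. In both cases, $C_{A\boxplus B}\subset C_A\cap C_B$.

Along every line $L$ through a point $x_0\in\operatorname{dom}A\cap\operatorname{dom}B$, the profile of $A\boxplus B$ is $a_L+b_L$. In the first case this follows by adding the defining formulas. In the second it holds by definition on the chosen line. On any other line, both sides equal $-\infty$ before $x_0$ and $+\infty$ after it.

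Finally, take three operators with a common domain point. If the intersection of their closed domains has nonempty interior, both bracketings are the pointwise sum. Otherwise both have their domain in the same line through that point, and their profile on this line is the sum of the three profiles. Hence they are equal. ∎
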